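# Sharp Query Bounds for the Average and the Diameter of a Generalized Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-marginal optimal transport (MMOT) assigns one distance to $n$ distributions, and each evaluation is expensive. Mi, Sheikholeslami and Bento motivate the generalized triangle inequality by the evaluations it saves: among $N$ distributions, $O(N^2)$ random triples suffice to estimate the largest and the average three-way distance. We determine how far these guarantees can be improved. We first show that both are optimal. We then find the cost of estimating the average without randomness. With $O(N^{2+1/h})$ evaluations fixed in advance, the optimal approximation ratio is exactly $9,21,27,51,\dots$ for $h=2,3,4,5,\dots$, and it grows as $h^{\log_2 3}$. With adaptive evaluations it is $\Theta(h)$. Ordinary metrics have no such gap. These results extend to every $n$, with exponent $\log_2 n$. Finally, we give the exact trade-off for the diameter under the pairwise MMOT of three distributions.

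## 1 Introduction

Take distributions $\boldsymbol p^1,\dots,\boldsymbol p^n$ on a finite set $\Omega$, a cost $d:\Omega^n\to\mathbb R_{\ge0}$, and $\ell\ge1$. Their MMOT distance is
$$\mathcal W(\boldsymbol p^1,\dots,\boldsymbol p^n)=\min_{\boldsymbol r}\big(\mathbb E_{\boldsymbol r}\,d^\ell\big)^{1/\ell},$$
where $\boldsymbol r$ ranges over their couplings. Mi, Sheikholeslami and Bento [1] ask when such distances obey the *generalized triangle inequality*
$$C\,\mathcal W(x)\le\sum_{r=1}^n\mathcal W(x^{r\to z}).\tag{1}$$
Here $x$ is an $n$-tuple of distributions, and $x^{r\to z}$ is $x$ with its $r$th entry replaced by $z$. They prove (1) for a family of pairwise MMOTs. Two of their applications assume only (1), with $n=3$ and $C=1$, on a set of $N$ distributions.

**Example 1 ([1]):** The diameter, which is the largest distance of a triple, can be found within a factor $3$ from $O(N^2)$ random triples.

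**Example 2 ([1]):** The average distance of a triple can be estimated from $O(N^2)$ random triples.

Can the exponent $2$ or the factor $3$ be lowered? What does a larger $C$ buy? Can the randomness be removed?

For ordinary metrics ($n=2$) the average is well understood. Indyk [2] showed that $O(N)$ random pairs suffice. Barhum, Goldreich and Shraibman [3] obtained ratio $2h$ from $O(N^{1+1/h})$ pairs fixed in advance. Eskenazis, Mendel and Naor [4] recently proved that no deterministic algorithm with $o(N^{1+1/(h-1)})$ queries does better, even if it is adaptive. Chang [5] had found the same threshold for the metric $1$-median. For $n\ge3$, earlier work studies the best constant in (1) [6, 7] and embeddings [8]. We know of no earlier query lower bound there, and of no deterministic algorithm that estimates the average within a constant factor from $o(N^n)$ evaluations.

We answer the three questions above. Our main results concern the last one. For $n\ge3$ the optimal non-adaptive ratio is no longer linear in $h$. We compute it exactly, and for $n=3$ it follows the recurrence of Karatsuba's multiplication algorithm [9]. We then show that adaptivity, which gives no advantage for metrics, restores linear growth, and that this is the best possible.

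Section 2 fixes the model and Section 3 states the results. Section 4 proves the smallest case, to show the main idea. The general proofs are in the appendices.

## 2 Definitions and setup

**Tuples and sets.** The set $S$ has $N$ elements, and $n\ge2$ is fixed. Implied constants may depend on $n$ and $C$, and logarithms are in base $2$. An *$n$-set* is a subset of $S$ of size $n$. A *ridge* is a subset of size $n-1$. For a tuple $x$, we write $x_{-r}$ and $x_{-r,-j}$ for $x$ with the indicated entries deleted.

**Distances.** We use the definition of [1, 6].

**Definition 1 (Generalized metric).** Let $0<C\le n-1$. A map $\mathcal W:S^n\to\mathbb R_{\ge0}$ is an *$(n,C)$-metric* if it is symmetric, vanishes exactly on the constant tuples, and satisfies (1) for all $x\in S^n$ and $z\in S$. An *$n$-metric* is an $(n,1)$-metric. Its *average* $A$ and *diameter* $\Delta$ are the mean and the maximum of $\mathcal W$ over all $n$-sets.

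**Algorithms.** An algorithm knows $N$ and learns about its input only by evaluating $\mathcal W$. It is *non-adaptive* if it chooses all its tuples in advance.

**Definition 2 (Ratio).** An algorithm estimates $A$ with *ratio* $\alpha$ if its output lies in $[A,\alpha A]$ on every input. A randomized algorithm must do so with probability at least $2/3$. The same definition applies to $\Delta$.

*Remark 1.* Every $(n,C)$-metric on $S$ is an MMOT distance: take Dirac masses, and use $\mathcal W$ itself as the cost. So our lower bounds hold for MMOT distances that satisfy the hypothesis of Examples 1 and 2.

## 3 Main results

### 3.1 The guarantees in Examples 1 and 2 cannot be improved

**Theorem 1.** *Consider $(n,C)$-metrics. Let $c=\lceil C\rceil$, and for $1\le m\le c$ let*
$$\gamma_m=\prod_{i=0}^{m-1}\frac{n-i}{C-i}.$$

1. *A deterministic non-adaptive algorithm estimates $\Delta$ with ratio $\gamma_m$ from $O(N^{n-m})$ evaluations. Any smaller ratio requires $\Omega(N^{n-m+1})$ evaluations.*
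2. *For $0<\varepsilon<1$, sampling $O(N^{n-c}/\varepsilon^2)$ uniform $n$-sets estimates $A$ with ratio $1+\varepsilon$.*
3. *Any finite ratio, for $A$ or for $\Delta$, requires $\Omega(N^{n-c})$ evaluations.*

*The lower bounds hold for randomized adaptive algorithms.*

*Proof.* See Appendix B. ∎

For $n=3$ and $C=1$, both examples therefore need $\Omega(N^2)$ evaluations. Beating the factor $3$ needs $\Omega(N^3)$.

### 3.2 The exact ratio of deterministic non-adaptive algorithms

By Theorem 1, Example 1 needs no randomness. Example 2 does. Define
$$L_n(1)=1,\qquad L_n(m)=L_n(\lfloor m/2\rfloor)+(n-1)\,L_n(\lceil m/2\rceil)\quad(m\ge2).\tag{2}$$
This sequence is increasing (Lemma 3) and $L_n(2^t)=n^t$. Hence $L_n(h)=\Theta(h^{\log n})$.

**Theorem 2.** *Fix an integer $h\ge2$, and consider deterministic non-adaptive algorithms for the average of an $n$-metric.*

1. *For every fixed $\varepsilon>0$, ratio $nL_n(h)+\varepsilon$ is achievable with $O(N^{n-1+1/h})$ evaluations.*
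2. *No constant ratio below $nL_n(h)$ is achievable with $o(N^{n-1+1/(h-1)})$ evaluations.*

*So for every $0<\delta<1$, the infimum of the ratios achievable with $O(N^{n-1+\delta})$ evaluations is exactly $nL_n(\lceil1/\delta\rceil)$.*

*Proof.* See Appendix C. ∎

The first values of $nL_n(h)$ are below. The row $n=2$ is the known result of [3, 4].

| $h$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $n=2$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| $n=3$ | 9 | 21 | 27 | 51 | 63 | 75 | 81 |
| $n=4$ | 16 | 52 | 64 | 172 | 208 | 244 | 256 |

### 3.3 Adaptivity helps as soon as $n\ge3$

**Theorem 3.** *Let $N$ be large and $\log^2N\le B\le N$. Among deterministic adaptive algorithms that make at most $BN^{n-1}$ evaluations, the best ratio for the average of an $n$-metric is*
$$\Theta\!\left(\frac{\log N}{\log B}\right).$$
*The implied constants depend only on $n$.*

*Proof.* See Appendix D. ∎

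With $B=N^{1/h}$ the adaptive ratio is $\Theta(h)$, against $\Theta(h^{\log n})$ without adaptivity. With the budget $O(N^2)$ of Example 2, every deterministic algorithm has ratio $\Omega(\log N/\log\log N)$.

*Remark 2.* No value of $C$ removes the need for randomness. Let $k=n-\lceil C\rceil$, let $f$ be a $(k+1)$-metric, and put $\mathcal W(x)=\sum_I f(x_I)$, where $I$ ranges over the sets of $k+1$ positions. Each $I$ contributes at least $(n-k)f(x_I)$ to the right side of (1), so $\mathcal W$ is an $(n,C)$-metric. Its average is $\binom n{k+1}$ times that of $f$, and one evaluation costs $\binom n{k+1}$ evaluations of $f$. Thus the lower bounds of Theorems 2 and 3 for $(k+1)$-metrics also hold for $(n,C)$-metrics. A constant ratio takes $\Theta(N^k)$ random evaluations, and is impossible with $N^{k+o(1)}$ deterministic ones.

### 3.4 Pairwise MMOT has a better trade-off

For a metric $d$ on $\Omega$, the pairwise MMOT of [1] on three distributions is
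$$\mathcal W(\boldsymbol p^1,\boldsymbol p^2,\boldsymbol p^3)=\min_{X_i\sim\boldsymbol p^i}\ \sum_{i<j}\big(\mathbb E\,d(X_i,X_j)^\ell\big)^{1/\ell}.$$
It has more structure than (1) records, and for this distance Example 1 can be improved.

**Theorem 4.** *For every $\ell\ge1$, deterministic algorithms estimate the diameter of this distance with ratio $2$ from $O(N)$ evaluations, and with ratio $4/3$ from $O(N^2)$. Over arbitrary ground metrics, randomized adaptive algorithms need $\Omega(N)$ evaluations for any finite ratio, $\Omega(N^2)$ for a ratio below $2$, and $\Omega(N^3)$ for a ratio below $4/3$.*

*Proof.* See Appendix E. ∎

## 4 Proof of Theorem 2 for $n=3$, $h=2$, and $N=q^2$

Let $q$ be prime and identify $S$ with $\mathbb F_q^2$. Let $g$ equal $\mathcal W$ on triples of distinct points and $0$ elsewhere. It still satisfies (1) with $C=1$ (Lemma 1). Its mean $\bar g$ over $S^3$ is a known multiple of $A$.

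Take independent uniform points $X_i=(u_i,v_i)$, $i=1,2,3$, and put
$$Z=(u_1-u_2,\ u_1-u_3).$$
Any two of the $X_i$ determine one linear combination of the coordinates of $Z$. So each triple $(X_i,X_j,Z)$ takes only $q^5=N^{5/2}$ values, and $3N^{5/2}$ evaluations give us
$$E=\sum_{i<j}\mathbb E\,g(X_i,X_j,Z).$$
By (1), $E\ge\bar g$. Moreover, any two entries of $(X_i,X_j,Z)$ are independent and uniform. Applying (1) with a fresh uniform point gives $\mathbb E\,g(X_i,X_j,Z)\le3\bar g$. Hence $E\le9\bar g$.

For the lower bound, answer $1$ to each of $o(N^3)$ queried $3$-sets. Complete the answers once with the value $1/3$ on all other $3$-sets, and once with the value $3$. In each completion the largest value is three times the smallest, so both extend to $3$-metrics (Lemma 1). Their averages differ by a factor $9-o(1)$.

For larger $h$, the upper bound repeats the choice of $Z$. Each repetition halves the excess of the support's exponent over $2$ and triples the number of terms, which gives $h^{\log3}$. The lower bound must show that no other choice of queries is more efficient.

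## 5 Discussion and future work

Under (1) alone, the guarantees of Examples 1 and 2 are optimal. For $n$-metrics, we have found the price of removing randomness exactly for non-adaptive algorithms, and up to a factor depending on $n$ for adaptive ones. All our lower bounds concern algorithms that see only distance values. They do not restrict algorithms that inspect the distributions.

Two questions remain open. One is the exact constant in Theorem 3 for $n\ge3$. The other is the optimal deterministic ratio for $C>1$, where Remark 2 gives only lower bounds.

## Appendix A Useful lemmas

Call a positive function $f$ on $n$-sets *admissible* if
$$f(T)\le\sum_{x\in T}f(T-x+z)\qquad\text{for every $n$-set $T$ and every }z\notin T.$$
Part (a) of the next lemma is [6, Proposition 2.6].

**Lemma 1.** *(a) Let $\mathcal W$ be an $n$-metric. Let $\mathcal W_0$ equal $\mathcal W$ on tuples of distinct points and $0$ elsewhere. Then $\mathcal W_0$ satisfies (1) with $C=1$.*

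*(b) Extend an admissible $f$ by $0$ on constant tuples and by $1$ on all other tuples with a repeated entry. The result is an $n$-metric.*

*Proof.* If $z$ is an entry of $x$, then $x$ itself appears on the right of (1). So assume that it is not. If $x$ has distinct entries, then so does every $x^{r\to z}$, and (1) is the hypothesis. Otherwise the left side is zero, except in (b) when $x$ is not constant. In that case $n\ge3$, and replacing an entry outside a repeated pair gives a tuple of value $1$. ∎

Tuples with repeated entries reveal nothing about the $n$-metrics in (b). The lower bounds for Theorems 2 and 3 may therefore assume that only $n$-sets are queried.

**Lemma 2.** *Let $\mathcal W_\emptyset$ be a fixed input and $\mathcal W_P$ a random one. Suppose they differ on any given tuple with probability at most $\tau$. Suppose also that the quantity to be estimated is always more than $\alpha$ times larger for $\mathcal W_P$. Then every randomized algorithm with ratio $\alpha$ makes at least $1/(3\tau)$ evaluations.*

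*Proof.* Run the algorithm on both inputs with the same coins. With probability at least $1/3$ both outputs are correct, and hence different. This requires the inputs to differ on a tuple queried in the run on $\mathcal W_\emptyset$. Those queries do not depend on $P$, so a union bound finishes the proof. ∎

**Lemma 3.** *The sequence $L=L_n$ is increasing, and*
$$L(a+b)\le L(a)+(n-1)L(b)\qquad(1\le a\le b).$$

*Proof.* Put $p=n-1$ and $L'(m)=L(m+1)-L(m)$. By (2),
$$L'(1)=p,\qquad L'(2k)=pL'(k),\qquad L'(2k+1)=L'(k)\quad(k\ge1).$$
So $L'(m)=p^{1+\zeta(m)}>0$, where $\zeta(m)$ counts the zeros in the binary expansion of $m$. Subtracting $1$ creates at most one new zero. Therefore
$$L'(m-1)\le pL'(m)\qquad(m\ge2).\tag{3}$$

Set $L(0)=1-p$, so that the recurrence also holds at $m=1$. We prove the inequality for $0\le a\le b$ with $b\ge1$, by induction on $a+b$. For $a=0$ it reads $(p-1)(L(b)-1)\ge0$. For $b\le a+1$ it is the recurrence.

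Otherwise, let $a_0,b_0$ be the halves of $a,b$ rounded down, and $a_1,b_1$ the halves rounded up. By induction,
$$\begin{aligned}L(a)+pL(b)&=\big[L(a_0)+pL(b_0)\big]+p\big[L(a_1)+pL(b_1)\big]\\&\ge L(a_0+b_0)+pL(a_1+b_1).\end{aligned}$$
The last expression is $L(a+b)$ unless $a$ and $b$ are both odd. In that case write $a+b=2m$. The expression is then $L(2m)+pL'(m)-L'(m-1)$, and (3) applies. ∎

## Appendix B Proof of Theorem 1

### B.1 Upper bounds

Fix an $n$-set $U$. Let $\Delta_i$ be the maximum of $\mathcal W$ over the $n$-sets that contain at least $i$ points of $U$, so $\Delta_0=\Delta$. Let $i<c$, and let $T$ attain $\Delta_i$. If $|T\cap U|>i$, then $\Delta_{i+1}=\Delta_i$. Otherwise, (1) with $z\in U\setminus T$ gives
$$C\Delta_i\le i\Delta_i+(n-i)\Delta_{i+1}.$$
In both cases $\Delta_i\le\frac{n-i}{C-i}\Delta_{i+1}$. Thus $\Delta_m\le\Delta\le\gamma_m\Delta_m$, and computing $\Delta_m$ takes $O(N^{n-m})$ evaluations.

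In particular, every $U$ shares at least $c$ points with some $T$ that has $\mathcal W(T)\ge\Delta/\gamma_c$. One $T$ serves $O(N^{n-c})$ sets $U$, so there are $\Omega(N^c)$ such sets $T$. Hence $\Delta/A=O(N^{n-c})$. One uniform sample has variance at most $\Delta A$, and Chebyshev's inequality gives part 2.

### B.2 Lower bounds

Put $\rho_0=1$ and $\rho_i=1/\gamma_i$ for $1\le i\le c$. Let $\rho_{c+1}\in(0,\rho_c)$ be arbitrary. Fix $1\le m\le c+1$ and a uniformly random $n$-set $P$. For a non-constant tuple $x$ that misses exactly $i$ points of $P$, define
$$\mathcal W_P(x)=\rho_{\min(i,m)},\qquad \mathcal W_\emptyset(x)=\rho_m.$$
Both vanish on constant tuples.

We check (1) for $\mathcal W_P$ at a non-constant $x$. If some $x^{r\to z}$ is constant, then the other $n-1$ replacements equal $x$, and (1) holds. So suppose that none is constant. If $i\ge m$, every term on the right is at least $\mathcal W_P(x)$. These two arguments also cover $\mathcal W_\emptyset$. If $i<m$, at most $n-i$ replacements lose a point of $P$, so the right side is at least
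$$i\rho_i+(n-i)\rho_{i+1}\ge C\rho_i.$$

The two inputs differ only on tuples with at least $n-m+1$ points of $P$. So Lemma 2 applies with $\tau=O(N^{-(n-m+1)})$. Their diameters are $1$ and $\rho_m$, which proves the lower bound in part 1. For part 3 take $m=c+1$. The averages are then at least $1/\binom Nn$ and exactly $\rho_{c+1}$, and $\rho_{c+1}$ can be as small as we like. ∎

## Appendix C Proof of Theorem 2

### C.1 A splitting lemma

Let $q\ge n$ be prime and let $V=\mathbb F_q^h$. View a tuple in $V^n$ as an $n\times h$ matrix. Call a random column *free* if it is uniform on $\mathbb F_q^n$, and *tied* if it is uniform on the vectors with sum zero.

A random tuple has *type $m$* if, after applying a fixed bijection of $V$ to each entry, it has independent columns, of which $m$ are free and the rest are tied. Different entries may use different bijections. Such a tuple takes $q^m|V|^{n-1}$ values, and any $n-1$ of its entries are independent and uniform.

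**Lemma 4.** *Let $X$ have type $a+b$, where $1\le a\le b$. There is a function $Z$ of $X$ such that $X^{1\to Z}$ has type $a$ and $X^{r\to Z}$ has type $b$ for every $r\ge2$.*

*Proof.* We may assume that the bijections are the identity. Fix distinct $\theta_1,\dots,\theta_n\in\mathbb F_q$. Group the free columns into $a$ pairs and $b-a$ singles. We define $Z$ on each independent block, and examine the block when $Z$ replaces row $r$.

- *A tied column $u$.* Put $z=\sum_i\theta_iu_i$, which equals $\sum_{i\ne r}(\theta_i-\theta_r)u_i$. The $u_i$ with $i\ne r$ are independent and uniform. After rescaling the entries, the new column is tied.
- *A pair of free columns $u,v$.* Put $(z_1,z_2)=(\sum_iu_i,\sum_i\theta_iu_i)$, and change coordinates in the new row to $(z_2-\theta_rz_1,\ z_1)$. The first coordinate is $\sum_{i\ne r}(\theta_i-\theta_r)u_i$, so after rescaling it gives a tied column. The second contains $u_r$, so it is uniform and independent of the other rows. It gives a free column, independent of the first.
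- *A single free column $u$.* Put $z=\sum_{i\ge2}u_i$. Up to a sign, the new column is tied if $r=1$. If $r\ge2$, then $z$ contains $u_r$ and the column is free.

This leaves $a$ free columns when $r=1$, and $a+(b-a)=b$ otherwise. ∎

### C.2 Upper bound

Let $g:V^n\to\mathbb R_{\ge0}$ be symmetric and satisfy (1) with $C=1$. Write $\bar g$ for its mean and $M=|V|$.

A uniform $X\in V^n$ has type $h$. Apply Lemma 4 and (1) recursively, splitting each type $m\ge2$ into $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. By (2), this gives $L_n(h)$ random tuples $T_j$ of type $1$, chosen without reference to $g$, with $g(X)\le\sum_jg(T_j)$. Applying (1) with an independent uniform point gives $\mathbb E\,g(T_j)\le n\bar g$. Therefore
$$\bar g\le\sum_j\mathbb E\,g(T_j)\le nL_n(h)\,\bar g.\tag{4}$$
The middle term takes at most $L_n(h)\,qM^{n-1}$ evaluations, all fixed in advance.

It remains to pass from $V$ to $S$ without losing a constant factor. Fix a large integer $k$. For large $N$, the prime number theorem gives a prime $q$ with $N\le q^h\le(1+1/k)N$. Choose disjoint sets $E_1,\dots,E_k\subset S$, each of size $M-N$. Let $\pi_i:V\to S$ cover each point of $E_i$ twice and every other point once. Put $g_i=\mathcal W_0\circ\pi_i$, with $\pi_i$ applied to each entry. Then
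$$A_i:=\frac{M^n\,\bar g_i}{n!\binom Nn}=\binom Nn^{-1}\sum_{n\text{-sets }T}2^{|T\cap E_i|}\,\mathcal W(T)\ \ge A.$$
Each $T$ meets at most $n$ of the $E_i$, so the mean of the $A_i$ is at most $(1+n2^n/k)A$. Estimate every $A_i$ by (4) and output the smallest estimate. The ratio is at most $nL_n(h)(1+n2^n/k)$, and the number of evaluations is $O(N^{n-1+1/h})$.

### C.3 Lower bound

Let $H$ be the family of queried $n$-sets, with $|H|=o(N^{n-1+1/(h-1)})$. Fix $\eta>0$. A ridge is *heavy* for a family $F$ of $n$-sets if it lies in more than $|F|/(\eta N^{n-1})$ members of $F$. Each family has at most $n\eta N^{n-1}$ heavy ridges.

We define $F_1\subseteq\dots\subseteq F_{h-1}$, starting from $F_1=H$. Let $G_j$ consist of the members of $F_j$ that contain no ridge heavy for $F_j$. To obtain $F_j$, add to $F_{j-1}$ every $n$-subset of every union $T\cup T'$ with
$$T\in G_a,\qquad T'\in G_{j-a},\qquad1\le a<j,\qquad|T\cap T'|=n-1.$$
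Put $\beta_j=|F_j|/N^{n-1}$. Choosing $T$, then a ridge of $T$, then $T'$, and then the subset, we get
$$\beta_j\le\beta_{j-1}+\frac{n(n+1)}\eta\sum_{a=1}^{j-1}\beta_a\beta_{j-a}.$$
By induction $\beta_j=o(N^{j/(h-1)})$. In particular, $|F_{h-1}|=o(N^n)$.

Call an $n$-set *spoiled* if it contains a ridge that is heavy for some $F_j$. At most $hn\eta N^n$ sets are spoiled. For an unspoiled $T\in F_{h-1}$, let $\lambda(T)$ be the least $j$ with $T\in F_j$. For every other $T$, let $\lambda(T)=h$. Define
$$f^+(T)=L_n(\lambda(T)),\qquad f^-(T)=\begin{cases}L_n(h)&\text{if $T$ is spoiled,}\\1&\text{if $T\in H$ is unspoiled,}\\1/n&\text{otherwise.}\end{cases}$$
These two functions agree on $H$.

Both are admissible. To see this, let $T_0,\dots,T_n$ be the $n$-subsets of a set of size $n+1$. If $T_0$ is spoiled, its heavy ridge lies in another $T_i$, and both sets have value $L_n(h)$ under both functions. So let $T_0$ be unspoiled. Then
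$$f^-(T_0)\le1\le\sum_{i\ge1}f^-(T_i).$$
For $f^+$, order the other sets so that $a=\lambda(T_1)\le b=\lambda(T_2)\le\dots\le\lambda(T_n)$. We claim that $\lambda(T_0)\le a+b$. This is trivial if $a+b\ge h$. Otherwise $T_1\in G_a$ and $T_2\in G_b$, so $T_0\in F_{a+b}$. Lemma 3 now gives
$$f^+(T_0)\le L_n(a+b)\le L_n(a)+(n-1)L_n(b)\le\sum_{i\ge1}f^+(T_i).$$

The average of $f^+$ is at least $L_n(h)-O(\eta)-o(1)$, and that of $f^-$ is at most $1/n+O(\eta)+o(1)$. The algorithm gives the same output on the two $n$-metrics from Lemma 1(b). Letting $N\to\infty$ and then $\eta\to0$ shows that its ratio is at least $nL_n(h)$. ∎

## Appendix D Proof of Theorem 3

The algorithm bounds a uniform tuple by only $n^2$ random tuples, each with small support. Their $(n-1)$-subtuples are not uniform, so they may fall where distances are unusually large. We use adaptivity to shift them away from such places.

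Let $\mathbb F$ be a finite field of characteristic $2$, with distinct elements $\theta_1,\dots,\theta_n$. Put $V=\mathbb F^3$ and $M=|V|$. Let $g:V^n\to\mathbb R_{\ge0}$ be symmetric and satisfy (1) with $C=1$, and let $\bar g$ be its mean. Throughout, $Y$ is a uniform point of $V$, independent of everything else.

### D.1 A decomposition with two levels

Let $X_i=(u_i,v_i,w_i)$, $1\le i\le n$, be independent and uniform in $V$. Put
$$Z_0=\Big(\sum_iu_i,\ \sum_i\theta_iu_i,\ \sum_i\theta_i^2u_i\Big),\qquad Z_r=\Big(\sum_i(\theta_i-\theta_r)^3u_i,\ \sum_{i\ne r}v_i,\ \sum_{i\ne r}\theta_iv_i\Big)$$
for $1\le r\le n$. Given a *seed* $s=(s_0,\dots,s_n)\in V^{n+1}$, define the $n^2$ tuples
$$T_{rr}=(X_{-r},\ Z_r+s_r),\qquad T_{rj}=(X_{-r,-j},\ Z_0+s_0,\ Z_r+s_r)\quad(j\ne r).$$
Two applications of (1) give
$$g(X)\le\sum_rg(X_{-r},Z_0+s_0)\le\sum_{r,j}g(T_{rj}).\tag{5}$$

**Lemma 5.** *For a fixed seed, each $T_{rj}$ takes at most $M^{n-1}$ values, and any $n-2$ of its entries are independent and uniform.*

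*Proof.* The tuple $T_{rr}$ is a function of $X_{-r}$. For $j\ne r$, the tuple $T_{rj}$ is a function of $X_{-r,-j}$ and $(u_r,u_j,v_j)$. This proves the first claim.

Now choose $n-2$ entries and condition on the $X_i$ among them. The index $r$ is never among these. We show that the chosen $Z$'s are jointly uniform.

- If only $Z_0$ is chosen, three indices are unconditioned. Their $u$'s enter $Z_0$ through an invertible Vandermonde matrix.
- If only $Z_r$ is chosen, two indices other than $r$ are unconditioned. Their $u$'s have nonzero coefficients in the first coordinate. Their $v$'s enter the other two coordinates through an invertible matrix.
- If both are chosen, four indices are unconditioned. The polynomials $1,t,t^2,(t-\theta_r)^3$ are a basis of the polynomials of degree at most $3$, so the four forms in $u$ are jointly uniform. The two forms in $v$ are handled as in the previous case. ∎

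### D.2 An estimate with additive error

**Lemma 6.** *Let $R=(R_1,\dots,R_{n-1})$ be uniform on a known $\mathbb F_2$-affine subspace of $V^{n-1}$, and let any $n-2$ of its entries be independent and uniform. Then $M^{n-1}$ evaluations of $g$ determine $\mathbb E\,g(R,Y)$ up to an additive error of $(n-1)\bar g$.*

*Proof.* Write the subspace as $\{\sum_i\Lambda_iR_i=e\}$, where the linear map $(\Lambda_1,\dots,\Lambda_{n-1}):V^{n-1}\to\mathbb F_2^k$ is onto. Every value of $R_{-i}$ occurs, so the image of $\Lambda_i$ contains the images of all the other $\Lambda_j$. Hence each $\Lambda_i$ is onto.

Choose linear maps $\Gamma_i$ so that $(\Lambda_i,\Gamma_i):V\to\mathbb F_2^k\times\mathbb F_2^{\log M-k}$ is invertible, and identify this product with $V$. With $\xi$ uniform on $\mathbb F_2^k$ and independent of $R$, put
$$Y'=\Big(\xi,\ \sum_i\Gamma_iR_i\Big).$$
The pair $(R,Y')$ takes $M^{n-1}2^{-k}\cdot2^k=M^{n-1}$ values, so we can compute $\mathbb E\,g(R,Y')$.

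The equations of the subspace do not constrain $\Gamma_iR_i$, so it is uniform and independent of $(R_{-i},\xi)$. Thus $(R_{-i},Y',Y)$ is uniform on $V^n$ for each $i$. By (1),
$$|g(R,Y)-g(R,Y')|\le\sum_{i=1}^{n-1}g(R_{-i},Y',Y).$$
The right side has mean $(n-1)\bar g$. ∎

### D.3 Upper bound

We choose the seed by the method of conditional expectations [10], using Lemma 6 in place of exact values. A *partial seed* $\sigma$ fixes some initial bits of $s$ and leaves the others uniform. Let $R$ range over the $n^3$ tuples obtained by deleting one entry from one $T_{rj}$, and put
$$\Phi(\sigma)=\sum_R\mathbb E\big[g(R,Y)\mid\sigma\big].$$
If no bit is fixed, every $R$ is uniform, so $\Phi=n^3\bar g$. If all bits are fixed, then (5) and (1) give
$$\bar g\le\sum_{r,j}\mathbb E\,g(T_{rj})\le\Phi(s).\tag{6}$$

Under any partial seed, each $R$ is an affine function of uniform bits. By Lemma 5, it meets the hypothesis of Lemma 6. So $n^3M^{n-1}$ evaluations estimate $\Phi(\sigma)$ within $n^4\bar g$.

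Fix the seed $b$ bits at a time, always taking the extension with the smallest estimate. Since $\Phi(\sigma)$ is the mean of $\Phi$ over the extensions of $\sigma$, each round raises $\Phi$ by at most $2n^4\bar g$. After $t=\lceil(n+1)(\log M)/b\rceil$ rounds, output the middle term of (6). It lies in
$$\big[\bar g,\ (n^3+2n^4t)\,\bar g\big].$$
By Lemmas 5 and 6, we have used at most $(n^3t2^b+n^2)M^{n-1}$ evaluations.

Now choose $\mathbb F$ with $N\le M<8N$, and a map $\pi:V\to S$ whose fibres have sizes between $1$ and $8$. For $g=\mathcal W_0\circ\pi$, the number $M^n\bar g/(n!\binom Nn)$ lies in $[A,8^nA]$. Take $b=\lfloor\frac13\log B\rfloor$. The ratio is $O(t)=O(\log N/\log B)$. Since $\log N\le B^{1/2}$, the number of evaluations is $O(B^{5/6}N^{n-1})$, which is at most $BN^{n-1}$ for large $N$.

### D.4 Lower bound

We adapt Chang's adversary [5], which answers with shortest paths and limits degrees. In place of paths we use fillings, which are closely related to the stacked triangulations of [11].

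Put $K=\lfloor\log N/(6\log B)\rfloor$. We may assume that $K\ge1$, since every ratio is at least $1$. Let
$$Q=BN^{n-1},\qquad D=\Big\lceil n^2K^2Q\Big/\tbinom N{n-1}\Big\rceil.$$

Let $F$ be a family of $n$-sets. An *$F$-filling* of an $n$-set $T$ is a list, defined recursively. It is either $(T)$, if $T\in F$, or the concatenation of $F$-fillings of the $n$ sets $T-x+z$, $x\in T$, for some $z\notin T$. Let $f_F(T)$ be the length of a shortest filling, capped at $K$, and equal to $K$ if there is none. By concatenation, $f_F$ is admissible. It can only decrease when $F$ grows.

*The adversary.* It keeps a family $F$, initially empty. A ridge is *saturated* if it lies in at least $D$ members of $F$. Let $F^+$ consist of $F$ and all $n$-sets with no saturated ridge. On query $T$, the adversary answers $f_{F^+}(T)$. If the answer is below $K$, it adds the members of a shortest $F^+$-filling of $T$ to $F$.

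Over time $F$ grows and $F^+$ shrinks. Let $F_*$ be the final family. It has at most $KQ$ members, and each ridge lies in at most $D+K$ of them. If $T$ was queried when the family was $F$, then
$$f_{F^+}(T)\le f_{F_*^+}(T)\le f_{F_*}(T)\le f_{F^+}(T).$$
The last step holds because either the answer was $K$ or its filling was added. So both $f_{F_*^+}$ and $f_{F_*}$ agree with every answer.

*The average of $f_{F_*^+}$ is at most $2$.* At most $nKQ/D$ ridges are saturated. By the choice of $D$, a uniform $n$-set contains one with probability at most $1/K$. All other $n$-sets have value $1$.

*The average of $f_{F_*}$ is at least $K/2$.* Every ridge of $T$ lies in some member of any filling of $T$, by induction on the filling. Any two of the sets $T-x+z$ share a ridge. So, again by induction, the members of a filling are connected through shared ridges.

Fix a ridge $R$, and let $x\notin R$ satisfy $f_{F_*}(R+x)<K$. There is then a sequence of $K$ members of $F_*$, with repetitions allowed, such that the first contains $R$, consecutive members share a ridge, and the last contains $x$. Hence there are at most $n\,(n(D+K))^K$ such points $x$. Since $K^2\le B$, we have $n(D+K)\le B^3$ for large $N$. The count is thus at most $n\sqrt N\le(N-n+1)/2$. So at least half of all $n$-sets have value $K$.

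The algorithm cannot distinguish the two inputs, so its ratio is at least $K/4$. ∎

## Appendix E Proof of Theorem 4

### E.1 Upper bounds

Let $w$ be the Wasserstein distance of order $\ell$. Since $\mathcal W(x,y,y)=2w(x,y)$, one evaluation gives $w$. For any distribution $u$, glue along $u$ its optimal couplings with $x$, $y$ and $z$. Minkowski's inequality gives the upper bound in
$$w(x,y)+w(x,z)+w(y,z)\le\mathcal W(x,y,z)\le2\big(w(x,u)+w(y,u)+w(z,u)\big),\tag{7}$$
and the lower bound is immediate from the definition. Averaging over $u\in\{x,y,z\}$, as in [12], shows that $\mathcal W$ is at most $4/3$ times the left side. So the $\binom N2$ values of $w$ give ratio $4/3$.

For ratio $2$ we use the usual farthest-point rule. Take any $u\in S$, and let $v$ maximize $a=w(u,v)$. Then let $y\notin\{u,v\}$ maximize $b=w(u,y)+w(v,y)$. Since $b\ge a$, every $x\in S$ has $w(u,x)+w(v,x)\le b$. Applying (7) at $u$ gives $\Delta\le6a$. Averaging it over $u$ and $v$ gives $\Delta\le3b$. Hence
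$$\Delta\le2(a+b)\le2\,\mathcal W(u,v,y)\le2\Delta.$$

### E.2 Lower bounds

Each bound applies Lemma 2.

*Any finite ratio.* Take Dirac masses at a tiny common distance, and move a random one to distance $1$ from the rest. Here $\tau=O(N^{-1})$.

*Ratio below $2$.* Take Dirac masses at mutual distance $1$, and raise the distances inside a random triple to $2$. The diameter rises from $3$ to $6$, and $\tau=O(N^{-2})$.

*Ratio below $4/3$.* We hide a version of the obstruction to gluing from [1, Theorem 1], which is credited there to Haasler et al. Let $\boldsymbol p^i$ be uniform on $\{(i,0),(i,1)\}$, for $1\le i\le N$. In the fixed input, all distinct points are at distance $1$. In the random input, choose a triple $P$ and raise the distance between $(i,e)$ and $(j,e)$ to $2$, for distinct $i,j\in P$ and $e\in\{0,1\}$.

If a query does not contain all of $P$, give opposite bits to its at most two distinct members of $P$. This shows that its value is unchanged, so $\tau=O(N^{-3})$. For $P$ itself, two of the three bits always agree, so the three distances sum to at least $4$. Since $(\mathbb E\,d^\ell)^{1/\ell}\ge\mathbb E\,d$, the diameter rises from $3$ to at least $4$. ∎
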